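\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\w}{\bs{w}}
\newcommand{\X}{\bs{X}}
\newcommand{\D}{\bs{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Exact Convergence Thresholds for Adaptive Methods with Momentum in Over-parameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An over-parameterized linear model has many interpolating solutions, and they differ only outside the span of the data. Shah, Basu, Kyrillidis and Sanghavi studied this out-of-span component for adaptive methods without momentum. They proved that it converges when the out-of-span block of the pre-conditioner decays as $t^{-\alpha}$, the in-span error decays as $t^{-\beta}$, and $\alpha+\beta>1$.

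We allow momentum and replace this sufficient condition by exact ones. Let $\tau>0$ be the mean age of the gradients in the momentum average. The out-of-span component converges for all data and all sequences of diagonal pre-conditioners with $\eta\|\X\D(t)\X^T\|\le s$ if and only if $s\le 2/(1+2\tau)$. In that range the trajectory has uniformly bounded length, with no assumption on the decay, monotonicity or conditioning of $\D(t)$. Strictly below the threshold the bound is explicit and holds for every smooth, strongly convex loss of the predictions. For pre-conditioners that need not be diagonal, with or without momentum, the exact region of guaranteed convergence is $\beta+\max\{\alpha,1/2\}>1$.
\end{abstract}

\section{Introduction}

A model with more parameters than samples can fit noisy labels exactly and still predict well \citep{bartlett}. Whether it does depends on which interpolating solution the optimizer selects, and different optimizers select different ones \citep{wilson,gunasekar}. In linear regression, gradient descent moves only inside the span of the data. An adaptive method also moves in directions that the training loss cannot see, and nothing in the loss pulls it back.

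We study methods that multiply an average of past gradients by a time-varying pre-conditioner:
\begin{equation}\label{eq:update}
\w(t+1)=\w(t)-\eta\D(t)\bs m(t),\qquad \bs m(t)=\sum_{k=0}^{t}h_k\nabla f(\w(t-k)).
\end{equation}
The weights $h_k$ are nonnegative and sum to one. AdaGrad \citep{duchi} and RMSProp have $h_0=1$. Adam \citep{kingma} and Nadam \citep{dozat} use geometrically decaying weights. In all four methods $\D(t)$ is diagonal.

\citet[Theorem 1]{shah} treat the case $h_0=1$ under the step-size condition $\eta\|\D(t)\|\|\X\|^2<2$. They show that the out-of-span component converges if two decay exponents satisfy $\alpha+\beta>1$, and they leave the other exponents open. The exponent $\beta$ describes the trajectory, so it is not known before the method is run. More recently, \citet{ghane} bounded the distance to the gradient descent solution when the step is a fixed nonlinear function of the current gradient. Their convexity assumptions give a linear rate. For a \emph{constant} diagonal pre-conditioner, the limit is a weighted least-squares solution, which is bounded independently of the weights \citep{stewart,todd,forsgren}.

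The closest results for arbitrary time variation concern products of matrices. \citet{veb} relate paracontractivity of a finite family of matrices to bounded variation of its trajectories. \citet{gt} prove that relaxed projections onto finitely many subspaces of a Euclidean space, taken in any order, have summable displacements; see also \citet{meshulam} and \citet{bt}. Consider the squared loss, diagonal $\D(t)$, no momentum, and $\sup_t\eta\|\D(t)\|\|\X\|^2<2$. In this special case finite length can be deduced from these works by a convexity argument, and we do not claim it as new. In continuous time, \citet{hgf} study trajectories in which each coordinate moves against its own partial derivative of a quadratic energy.

Momentum removes the monotonicity used in these arguments: a coordinate can move uphill, and the loss can increase. The theory of asynchronous optimization supplies a substitute energy, which decreases for normalized steps below $2/(1+2\tau)$ when delays are at most $\tau$ \citep{bertsekas,sun}. That energy controls only the squares of the steps, and square-summable steps can carry the out-of-span component to infinity. We show that diagonal structure rules this out, up to and including the last step size at which the method is stable. Table~\ref{tab:thresholds} lists the resulting thresholds.

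\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Momentum rule & Weights $h_k$ & Mean age $\tau$ & Threshold\\
\midrule
None & $h_0=1$ & $0$ & $2$\\[2pt]
Exponential (Adam) & $(1-\mu)\mu^k$ & $\frac{\mu}{1-\mu}$ & $\frac{2(1-\mu)}{1+\mu}$\\[4pt]
Nesterov (Nadam) & $(1-\mu)(\mu^{k+1}+\mathbf 1_{k=0})$ & $\frac{\mu^2}{1-\mu}$ & $\frac{2(1-\mu)}{1-\mu+2\mu^2}$\\[4pt]
Window of length $p$ & $\mathbf 1_{k<p}/p$ & $\frac{p-1}{2}$ & $\frac2p$\\
\bottomrule
\end{tabular}
\caption{The exact threshold $2/(1+2\tau)$ on $\eta\|\X\D(t)\X^T\|$ for convergence under arbitrary diagonal pre-conditioners (Theorem~\ref{thm:main}).}\label{tab:thresholds}
\end{table}

\medskip\noindent\textbf{Key Contributions:}
For \emph{diagonal pre-conditioners}, we remove the $(\alpha,\beta)$ hypothesis, allow momentum, and determine the exact range of admissible step sizes, including the endpoint (Theorem~\ref{thm:main}). We give an explicit bound that extends beyond the squared loss (Theorem~\ref{thm:explicit}). We also show that the step-size condition of \citet{shah}, which has no uniform margin, suffices by itself for out-of-span convergence (Theorem~\ref{thm:edge}).

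For \emph{general pre-conditioners}, we decide every pair $(\alpha,\beta)$ (Theorem~\ref{thm:region}). For example, when $\alpha=0$ the requirement $\beta>1$ drops to $\beta>1/2$, and it cannot drop further.

\section{Problem Setup}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_S$ for the orthogonal projection onto a subspace $S$. The data matrix $\X\in\mathbb R^{n\times d}$ has rank $R\ge1$, columns $x_1,\dots,x_d$ and column space $\cX$. The case of interest is $R<d$, but no upper bound below requires it. The \emph{length} of a sequence $(v_t)$ is $\sum_t\|v_{t+1}-v_t\|$. A sequence of finite length converges.

The training loss is $f(\w)=\phi(\X\w)$, where $\phi$ has a $1$-Lipschitz gradient and is $\kappa^{-1}$-strongly convex, $\kappa\ge1$. The \emph{squared loss} is $\phi(z)=\frac12\|z-\bs y\|^2$ with $\bs y=\X\w^\star+\bs\zeta$, and it has $\kappa=1$. Let $\w^\circ$ be the minimizer of $f$ of least norm. The matrices $\D(t)$ are symmetric and positive semidefinite, and they may depend on the trajectory in any way. Scalar factors, such as a learning-rate schedule or Adam's bias correction, are absorbed into $\D(t)$.

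\begin{definition}
A \emph{momentum rule} is a sequence $h_k\ge0$ with $h_0>0$ and $\sum_kh_k=1$ such that
\[
\sigma:=1+\sum_{j\ge1}\sqrt{c_j}<\infty,\qquad\text{where}\quad H_j=\sum_{k\ge j}h_k,\quad c_j=\sum_{l\ge j}H_l .
\]
Its \emph{mean age} is $\tau=\sum_kkh_k=c_1$. Throughout, $b=1+2\tau$.
\end{definition}

The condition $\sigma<\infty$ holds whenever $\sum_kk^4h_k<\infty$, since then $c_j=O(j^{-3})$.

\subsection{Performance on Unseen Data}

\subsubsection{Spectral Representation}
We use the decomposition of \citet{shah}. Let $\X=\bs U\bs\Lambda\bs V^T$ be a singular value decomposition, and put $\tilde\w=\bs V^T\w$, $\tilde\D=\bs V^T\D\bs V$ and $\tilde{\bs\zeta}=\bs U^T\bs\zeta$. The first $R$ coordinates of $\tilde\w$ form the in-span component $\tilde\w_{(1)}$. The others form the out-of-span component $\tilde\w_{(2)}$, which represents the projection onto $\ker\X$. The lower-left $(d-R)\times R$ block of $\tilde\D$ is $\tilde\D_{(2)}$. The in-span error is
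\[
e_{(1)}(t)=\|\tilde\w_{(1)}(t)-\tilde\w^\circ_{(1)}\|.
\]
For the squared loss, $\tilde\w^\circ_{(1)}=\tilde\w^\star_{(1)}+\bs\Lambda_{(1)}^{-1}\tilde{\bs\zeta}_{(1)}$.

Gradient descent converges to $(\tilde\w^\circ_{(1)},\tilde\w_{(2)}(0))$. With isotropic test features, the excess test error of $\w$ is $\|\w-\w^\star\|^2$. Hence, if an adaptive method converges and $e_{(1)}(t)\to0$, the square roots of the two excess test errors differ by at most the length of $\tilde\w_{(2)}(t)$.

\subsubsection{An Energy Inequality for the Iterates}
Restricting $\phi$ to $\cX$ and subtracting a constant does not change the iterates. We therefore regard $\phi$ as a function on $\cX$ with minimum value $0$, attained at $z^\circ=\X\w^\circ$. Put $z_t=\X\w(t)$ for $t\ge0$ and $z_t=z^\circ$ for $t<0$, and define
\[
u_t=z_t-z_{t+1},\qquad q_t=\sum_{k\ge0}h_k\nabla\phi(z_{t-k}),\qquad A_t=\eta\X\D(t)\X^T .
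\]
For $t\ge0$ we have $\bs m(t)=\X^Tq_t$ and $u_t=A_tq_t$. Also $\|u_{-1}\|=\|\X(\w(0)-\w^\circ)\|\le\|\X\|e_{(1)}(0)$. The following energy is adapted from asynchronous optimization \citep{bertsekas,sun}:
\[
M_t=\sum_{j\ge1}c_j\|u_{t-j}\|^2,\qquad \En_t=2\phi(z_t)+M_t .
\]

\begin{proposition}\label{prop:energy}
For any pre-conditioners, $\En_0\le b\|u_{-1}\|^2$, and for all $t\ge0$,
\begin{align}
\|q_t-\nabla\phi(z_t)\|&\le\sqrt{\tau M_t},\label{eq:lag}\\
\En_t-\En_{t+1}&\ge 2\ip{q_t}{u_t}-b\|u_t\|^2.\label{eq:energy}
\end{align}
For the squared loss, the left side of \eqref{eq:energy} exceeds the right side by exactly $\gamma_t:=\sum_{j\ge1}H_j\|u_t-u_{t-j}\|^2$.
\end{proposition}

\paragraph{Diagonal Pre-conditioners.}
Our main result identifies the step sizes for which convergence needs no further hypothesis.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:update} with the squared loss and a momentum rule of mean age $\tau>0$. For $s>0$ the following are equivalent.
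\begin{enumerate}
\item[(i)] $s\le 2/(1+2\tau)$.
\item[(ii)] For all $\X,\bs y,\w(0)$ and all diagonal $\D(t)\succ0$ with $\sup_t\eta\|\X\D(t)\X^T\|\le s$, the out-of-span component converges.
\item[(iii)] For every $\X$ there is $C(\X,h)<\infty$ such that, for all $\bs y,\w(0)$ and all diagonal $\D(t)\succeq0$ with $\sup_t\eta\|\X\D(t)\X^T\|\le s$,
\[
\sum_{t\ge0}\|\w(t+1)-\w(t)\|\le C(\X,h)\,e_{(1)}(0).
\]
\end{enumerate}
For $\tau=0$ the equivalence holds with (i) replaced by $s<2$. Whenever (iii) applies and the columns $\{x_i:\sum_tD_{ii}(t)=\infty\}$ span $\cX$, we also have $e_{(1)}(t)\to0$.
\end{theorem}

\noindent\textbf{Remark on Theorem~\ref{thm:main}:}
Coordinates may be slowed down or frozen for arbitrarily long periods, so the in-span error may converge arbitrarily slowly. The length bound is unaffected. The threshold depends on the momentum rule only through its mean age.

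For exponential averaging with $\mu=0.9$ the threshold is $2/19$. A constant pre-conditioner is stable up to $2(1+\mu)/(1-\mu)=38$ \citep{cohen}. Momentum thus enlarges the stable range for a fixed pre-conditioner and shrinks it for an arbitrarily varying one.

The last assertion of the theorem needs some condition on $\sum_t\D(t)$, although none is stated in \citet[Theorem 1]{shah}. For $\X=(1,0)$, $h_0=1$ and $\eta\D(t)=2^{-t-1}\bs I$, the in-span error tends to $e_{(1)}(0)\prod_{t\ge1}(1-2^{-t})$.

\medskip
Below the threshold the constant can be made explicit. Let $\Delta(\X)\in(0,1]$ be the least $R$-dimensional volume of a parallelepiped spanned by $R$ linearly independent normalized columns $x_i/\|x_i\|$.

\begin{theorem}\label{thm:explicit}
Let $\phi$ have a $1$-Lipschitz gradient and be $\kappa^{-1}$-strongly convex. Take any momentum rule, any $\epsilon\in(0,1)$, and diagonal $\D(t)\succeq0$ with $\eta\|\X\D(t)\X^T\|\le2(1-\epsilon)/b$ for all $t$. Then
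\[
\sum_{t\ge0}\Big(\sum_{i=1}^d\|x_i\|^2\,|w_i(t+1)-w_i(t)|^2\Big)^{1/2}
\le\frac{\sigma}{\Delta(\X)}\Big(\frac{432\,b^4\sqrt\kappa}{\epsilon}\Big)^{R+1}\|\X(\w(0)-\w^\circ)\|.
\]
In particular $\w(t)$ converges. If $\{x_i:\sum_tD_{ii}(t)=\infty\}$ spans $\cX$, the limit minimizes $f$.
\end{theorem}

\noindent\textbf{Remark on Theorem~\ref{thm:explicit}:}
The number of parameters enters the constant only through $\Delta(\X)$. Finite length, here and in Theorem~\ref{thm:main}, extends to $\D(t)=\bs G\bs C(t)\bs G^T$ with $\bs G$ fixed and $\bs C(t)\succeq0$ diagonal. Indeed, $\w(t)=\w(0)+\bs Gv(t)$, where $v(t)$ follows the diagonal method with data $\X\bs G$ and a shifted loss. Taking the columns of $\bs G$ to be the vectors $\bs e_i$ and $\bs e_i\pm\bs e_j$ covers all diagonally dominant pre-conditioners.

\medskip
Without momentum, the endpoint $s=2$ fails in Theorem~\ref{thm:main}. The condition of \citet{shah} allows the steps to approach $2$, but it measures them by the larger quantity $\eta\|\D(t)\|\|\X\|^2$. This turns out to be enough for the out-of-span component, even when the in-span component oscillates forever.

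\begin{theorem}\label{thm:edge}
Consider the squared loss and any momentum rule, including $h_0=1$. If $\D(t)\succeq0$ is diagonal and $\eta\|\D(t)\|\|\X\|^2\le2/b$ for all $t$, then $\tilde\w_{(2)}(t)$ has length at most $C(\X,h)\,e_{(1)}(0)$, for a finite constant $C(\X,h)$.
\end{theorem}

\paragraph{General Pre-conditioners.}
Without a structural assumption on $\D(t)$, some decay is needed.

\begin{definition}[\citealp{shah}]
For $\alpha,\beta\ge0$, a run of \eqref{eq:update} is \emph{$(\alpha,\beta)$-converging} if $\|\tilde\D_{(2)}(t)\|=O(t^{-\alpha})$ and $e_{(1)}(t)=O(t^{-\beta})$.
\end{definition}

\begin{theorem}\label{thm:region}
Consider the squared loss, any momentum rule, and symmetric $\D(t)\succeq0$ with $\eta\|\D(t)\|\|\X\|^2\le2/b$ for all $t$.
\begin{enumerate}
\item[(i)] If $\beta+\max\{\alpha,1/2\}>1$, then $\tilde\w_{(2)}(t)$ has finite length in every $(\alpha,\beta)$-converging run. If $h_0=1$ and $e_{(1)}(t)\le C_e(t+1)^{-\beta}$ for all $t$, with $\beta>1/2$, the length is at most $C_e/(1-2^{1/2-\beta})$.
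\item[(ii)] If $\beta+\max\{\alpha,1/2\}\le1$, there is an $(\alpha,\beta)$-converging run with $n=1$, $d=2$ and $\D(t)\succ0$ in which $e_{(1)}(t)\to0$ and $\|\tilde\w_{(2)}(t)\|\to\infty$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark on Theorem~\ref{thm:region}:}
For $h_0=1$, part (i) strictly enlarges the region $\alpha+\beta>1$ of \citet{shah}, and part (ii) settles all the remaining pairs. Part (ii) also shows that Theorems~\ref{thm:main}--\ref{thm:edge} become false if the diagonal assumption is simply dropped.

\section{Examples}\label{sec:examples}

The instances in this section prove the negative statements above. All of them use the squared loss and $\eta=1$. The positive statements are proved in the Appendix.

\subsection{Diagonal Pre-conditioners}\label{sec:above}

\paragraph{Above the threshold.}
Let $s>2/b$. We make a symmetric time-varying matrix act as a constant complex gain. This is the frequency-domain idea behind the circle criterion of control theory; see \citet{lessard} for such methods in optimization.

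Put $h(\xi)=\sum_kh_k\xi^k$ and $F(\xi)=\xi h(\xi)/(\xi-1)$. Then
\[
\re F(e^{\mathrm i\theta})=\sum_kh_k\frac{\sin((k+\frac12)\theta)}{2\sin(\theta/2)}\longrightarrow\tau+\frac12=\frac b2>\frac1s\qquad(\theta\to0)
\]
by dominated convergence, since the $k$-th fraction has modulus at most $k+\frac12$. By continuity there is $\xi_0$ with $|\xi_0|<1$ and $\re F(\xi_0)>1/s$. The number $\lambda=1/F(\xi_0)$ satisfies
\[
\re\lambda>0,\qquad |\lambda|^2/\re\lambda<s,\qquad 1-\xi_0+\lambda\xi_0h(\xi_0)=0 .
\]
Identify $\mathbb C$ with $\mathbb R^2$, and let $v\in\mathbb R^2$ represent $\lambda$. For small $\delta>0$, the matrix $A_*=vv^T/v_1+\delta\bs e_2\bs e_2^T$ satisfies $0\prec A_*\prec s\bs I$ and $A_*\bs e_1=v$. If $O$ is a rotation with $q=\|q\|O\bs e_1$, then $OA_*O^Tq$ is the complex product $\lambda q$.

The positive semidefinite $2\times2$ matrices of trace one form a disc. The matrices $OA_*O^T/\operatorname{tr}A_*$ lie on a concentric circle of smaller radius. For $a_j=(\cos\frac{\pi j}{p},\sin\frac{\pi j}{p})^T$, $1\le j\le p$, the matrices $a_ja_j^T$ are the vertices of a regular polygon inscribed in the disc. For large $p$ the smaller circle lies in the interior of this polygon. Every $OA_*O^T$ then equals $\sum_jd_ja_ja_j^T$ with all $d_j>0$.

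Take $\X=[a_1,\dots,a_p,a_1,\dots,a_p]$, $\bs y\ne0$ and $\w(0)=0$. At time $t$, choose the rotation $O$ and the coefficient vector $\bs d=(d_j)$ that correspond to $q=q_t$, and set $\D(t)=\diag(\frac23\bs d,\frac13\bs d)$. Then $\|A_t\|<s$, and the residual $r_t=\X\w(t)-\bs y$ obeys
\[
r_{t+1}=r_t-\lambda\sum_{k\le t}h_kr_{t-k}.
\]
If $(r_t)$ were bounded, this would give $(1-\xi+\lambda\xi h(\xi))\sum_tr_t\xi^t=r_0$ for all $|\xi|<1$. At $\xi=\xi_0$ this contradicts $r_0\ne0$. So $(r_t)$ is unbounded.

The iterates have the form $\w(t)=(2\bs v(t),\bs v(t))$, so $\bs v(t)$ is unbounded too. Since $(\bs v(t),-\bs v(t))\in\ker\X$, we have $\|\tilde\w_{(2)}(t)\|\ge\|\bs v(t)\|/\sqrt2$. The out-of-span component is therefore unbounded.

\paragraph{The endpoint without momentum.}
Let $h_0=1$, $\X=(1,1)$, $y=0$ and $\w(0)=(1,0)$. Alternate between $\D(t)=\diag(\frac32,\frac12)$ and $\diag(\frac12,\frac32)$, starting with the first. Then $A_t=2$, the residual is $(-1)^t$, and $w_1-w_2$ decreases by $1$ at every step.

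\paragraph{Dependence on the data.}
Let $\X$ have columns $(1,0)^T$, $(1,\delta)^T$ and $(0,1)^T$, with $\delta>0$ small. Take $\bs y=(0,1)^T$, $\w(0)=0$, and $\D(t)$ equal to a small fixed multiple of $\diag(1,1,0)$. By Theorem~\ref{thm:explicit} the iterates converge to $(-1/\delta,1/\delta,0)$. Here $\X$ is well conditioned, $\|\w^\circ\|\le1$ and $\Delta(\X)\sim\delta$. So the factor $1/\Delta(\X)$ cannot be replaced by a smaller power of it.

\subsection{General Pre-conditioners}\label{sec:general}

We prove Theorem~\ref{thm:region}(ii). Its hypothesis means $\beta\le1/2$ and $\alpha\le1-\beta$, so it suffices to take $\alpha=1-\beta$. Let $\X=(1,0)$ and $y=0$. Fix $t_0\ge\max\{8,2b/h_0\}$, write $x=t+t_0$, and set
\[
\psi(x)=\frac{1}{x^{\beta}\log x},\qquad r_t=\psi(x),\qquad q_t=\sum_{k\le t}h_kr_{t-k},\qquad p_t=\frac{r_t-r_{t+1}}{q_t}.
\]
On $[8,\infty)$ the function $x\psi(x)$ is increasing. Hence $r_{t-k}\le(1+k)r_t$ for $k\le t$, and $r_{t+1}\ge\frac{x}{x+1}r_t$. It follows that
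\[
h_0r_t\le q_t\le(1+\tau)r_t,\qquad p_t\le\frac1{h_0x}\le\frac1{2b}.
\]
The function $-\psi'(x)=\psi(x)(\beta+1/\log x)/x$ is decreasing, so
\[
p_t\ge\frac{\beta+1/\log(x+1)}{2(1+\tau)(x+1)}\ge c\,x^{2\beta-2}
\]
for some $c=c(\beta,\tau)>0$. The last step uses the term $\beta$ when $\beta=1/2$, and the logarithmic term when $\beta<1/2$. Define
\[
o_t=\sqrt{\frac{c}{4b}}\;x^{\beta-1},\qquad
\D(t)=\begin{pmatrix}p_t&-o_t\\-o_t&1/(2b)\end{pmatrix}.
\]
This matrix has determinant at least $p_t/(4b)$ and trace in $(0,1/b]$. Thus $\D(t)\succ0$ and $\|\D(t)\|\le1/b$.

Start from $\w(0)=(r_0,0)$. By induction $w_1(t)=r_t$, so the run is $(1-\beta,\beta)$-converging and $e_{(1)}(t)\to0$. On the other hand,
\[
w_2(t+1)-w_2(t)=o_tq_t\ge\frac{h_0\sqrt{c/(4b)}}{x\log x},
\]
and so $w_2(t)\to\infty$.

\section{Conclusions}

For diagonal pre-conditioners, one inequality between the step size and the mean age of the momentum decides whether out-of-span convergence is guaranteed. For unrestricted pre-conditioners, the decay exponents of \citet{shah} remain relevant, and the exact condition on them is $\beta+\max\{\alpha,1/2\}>1$.

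These results are for full-batch gradients. The thresholds are exact over all sequences of pre-conditioners, and we do not claim that the particular sequence generated by Adam diverges above them. The constant at the endpoint of Theorem~\ref{thm:main} comes from a compactness argument and is not explicit. We have not optimized the base of the exponential in Theorem~\ref{thm:explicit}.

\appendix
\section{Supplementary material}

\subsection{Proof of Proposition~\ref{prop:energy}}

Smoothness gives $2\phi(z_0)\le\|u_{-1}\|^2$, and $M_0=\tau\|u_{-1}\|^2$. This bounds $\En_0$. Since $z_{t-k}-z_t=\sum_{j=1}^ku_{t-j}$ and $\nabla\phi$ is $1$-Lipschitz,
\begin{equation}\label{eq:lag1}
\|q_t-\nabla\phi(z_t)\|\le\sum_{j\ge1}H_j\|u_{t-j}\|.
\end{equation}
Now \eqref{eq:lag} follows from the Cauchy--Schwarz inequality, because $\sum_{j\ge1}H_j=\tau$ and $H_j\le c_j$.

From $c_1=\tau$ and $c_j-c_{j+1}=H_j$ we get
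\begin{equation}\label{eq:memory}
M_t-M_{t+1}=\sum_{j\ge1}H_j\|u_{t-j}\|^2-\tau\|u_t\|^2 .
\end{equation}
By smoothness and \eqref{eq:lag1},
\begin{align*}
2\phi(z_t)-2\phi(z_{t+1})&\ge2\ip{\nabla\phi(z_t)}{u_t}-\|u_t\|^2\\
&\ge2\ip{q_t}{u_t}-\|u_t\|^2-\sum_{j\ge1}H_j\big(\|u_t\|^2+\|u_{t-j}\|^2\big).
\end{align*}
Adding \eqref{eq:memory} proves \eqref{eq:energy}. For the squared loss the first inequality is an equality, and $q_t-\nabla\phi(z_t)=\sum_{j\ge1}H_ju_{t-j}$. The slack in the second inequality is then $\gamma_t$. \qed

\subsection{From Energy Decrease to Finite Length}

Let $\D(t)$ be diagonal. A coordinate with $x_i=0$ never moves, so we discard it. Put $a_i=x_i/\|x_i\|$ and
\[
d_i(t)=\eta D_{ii}(t)\|x_i\|^2,\qquad g_i(t)=|\ip{a_i}{q_t}|,\qquad \ell_i(t)=d_i(t)g_i(t)=\|x_i\|\,|w_i(t+1)-w_i(t)|.
\]
For a set $J$ of coordinates, let $A_t^J=\sum_{i\in J}d_i(t)a_ia_i^T$ and $u_t^J=A_t^Jq_t$. Since $0\preceq A^J_t\preceq A_t$,
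\begin{equation}\label{eq:basic}
\ip{q_t}{u_t^J}=\sum_{i\in J}\ell_ig_i,\qquad \|u_t^J\|^2\le\|A_t\|\ip{q_t}{u_t^J},\qquad \|u_t^J\|\le\sum_{i\in J}\ell_i,\qquad d_i\le\|A_t\|.
\end{equation}
The next lemma allows a general memory term, because the endpoint of Theorem~\ref{thm:main} needs a modified one.

\begin{lemma}\label{lem:length}
Suppose $\|A_t\|\le2$ for all $t$. Let $\hat M_t\ge0$ and $\hat\En_t=2\phi(z_t)+\hat M_t$. Let $B,\hat\sigma\ge1$ and $\epsilon\in(0,1]$. Assume that for all $t,T\ge0$ and all $J$,
\begin{align}
\|q_t-\nabla\phi(z_t)\|&\le B\hat M_t^{1/2},\tag{H1}\\
\hat\En_t-\hat\En_{t+1}&\ge2\epsilon\ip{q_t}{u_t^J}+2\ip{q_t}{u_t^{J^c}}-B\|u_t^{J^c}\|\big(2\|u_t^J\|+\|u_t^{J^c}\|\big),\tag{H2}\\
\sum_{t=0}^T\hat M_t^{1/2}&\le\hat\sigma\sum_{t=-1}^T\|u_t\|.\tag{H3}
\end{align}
Then, with $K=432B^4\sqrt\kappa/\epsilon$ and $\ell(t)=(\ell_i(t))_i$,
\[
\sum_{t\ge0}\|\ell(t)\|\le\|u_{-1}\|+\frac{4\hat\sigma K^R}{\epsilon\,\Delta(\X)}\,\hat\En_0^{1/2}.
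\]
\end{lemma}

\begin{proof}
A \emph{flat} is a subspace spanned by some of the $a_i$; this includes $\{0\}$ and $\cX$. For a flat $S$, define
\[
\phi_S(z)=\min_{v\in S}\phi(z+v),\qquad N_S(t)=\big(\hat\En_t-2\phi_S(z_t)\big)^{1/2}.
\]
Thus $N_S^2$ is the memory term plus twice the loss that can be removed by moving within $S$. In particular $N_{\{0\}}(t)^2=\hat M_t$ and $N_{\cX}(t)^2=\hat\En_t$.

We will combine the $N_S$ into a single potential. Arguments over the subspaces generated by a finite family appear in \citet{meshulam} and \citet{gt}. The weighting by volumes is similar in spirit to the height functions of \citet{emm}. In Steps 1--3 we fix $t$ and omit it where possible.

\medskip\noindent\emph{Step 1: enlarging a flat.}
Let $z^S$ minimize $\phi$ on $z_t+S$, and let $p=\nabla\phi(z^S)$, so that $p\perp S$. The standard inequality for convex functions with $1$-Lipschitz gradient gives
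\[
\tfrac12\|\nabla\phi(z_t)-p\|^2\le\phi(z_t)-\phi(z^S)-\ip{p}{z_t-z^S}=\phi(z_t)-\phi_S(z_t).
\]
Together with (H1), this yields
\begin{equation}\label{eq:qp}
\|P_Sq\|\le\|q-p\|\le2BN_S .
\end{equation}
Let $a_i\notin S$ and $S'=S+\mathbb Ra_i$. Strong convexity gives $\phi_S(z_t)-\phi_{S'}(z_t)\le\frac\kappa2\|P_{S'}p\|^2$. Since $p\perp S$,
\[
\|P_{S'}p\|=\frac{|\ip{a_i}{p}|}{\dist(a_i,S)}\le\frac{g_i+2BN_S}{\dist(a_i,S)}.
\]
As $\dist(a_i,S)\le1$, we conclude that
\begin{equation}\label{eq:enlarge}
N_{S'}\le N_S+\sqrt\kappa\,\|P_{S'}p\|\le\frac{\sqrt\kappa\,(3BN_S+g_i)}{\dist(a_i,S)}.
\end{equation}

\medskip\noindent\emph{Step 2: one update.}
Let $J=\{i:a_i\in S\}$, $o=u^{J^c}$, $G=\ip{q}{u^J}$ and $N=N_S(t)$. By \eqref{eq:qp}, $\|u^J\|\le4BN$ and $G\le8B^2N^2$. Convexity of $\phi$ at $z^S$, with $p\perp S$, gives $\phi_S(z_{t+1})\ge\phi_S(z_t)-\ip{p}{o}$. Using (H2) and \eqref{eq:qp}, we obtain
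\begin{align*}
N_S(t+1)^2&\le N^2-2\epsilon G+2\ip{p-q}{o}+B\|o\|\big(8BN+\|o\|\big)\\
&\le(N+x)^2-2\epsilon G,\qquad\text{where } x=6B^2\|o\|.
\end{align*}
If $N>0$, it follows that
\[
N_S(t+1)\le N+x-\frac{\epsilon G}{N+x}\le N-\frac{\epsilon G}{N}+\Big(1+\frac{\epsilon G}{N^2}\Big)x\le N-\frac{\epsilon G}{N}+9B^2x .
\]
With $C_0=54B^4$ and \eqref{eq:basic}, this becomes
\begin{equation}\label{eq:step}
N_S(t+1)\le N_S(t)-\epsilon\sum_{i:\,a_i\in S}\frac{\ell_ig_i}{N_S(t)}+C_0\sum_{i:\,a_i\notin S}\ell_i .
\end{equation}
From here on, sums over $i$ include only indices with $\ell_i>0$. For such an index, $a_i\in S$ implies $N_S(t)>0$, by \eqref{eq:qp}. So if $N=0$ the first sum is empty, and \eqref{eq:step} follows from $N_S(t+1)\le x$.

\medskip\noindent\emph{Step 3: the potential.}
Let $\Delta(S)$ be the least volume of a basis of $S$ chosen among the $a_i$, with $\Delta(\{0\})=1$. Put $L(S)=K^{\dim S}/\Delta(S)\ge1$. Extending a basis of least volume by $a_i\notin S$ shows that
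\begin{equation}\label{eq:weight}
L(S+\mathbb Ra_i)\ge\frac{K\,L(S)}{\dist(a_i,S)}\ge K\,L(S).
\end{equation}
In particular $\cX$ is the only flat that maximizes $L$. Define
\[
\rho_t(S)=\frac{N_S(t)}{L(S)},\qquad
\Phi_t=\int_0^{L(\cX)^2}\min\{\rho_t(S):L(S)^2\ge\xi\}\,d\xi .
\]
Taking $S=\cX$ in the minimum gives $\Phi_0\le K^R\hat\En_0^{1/2}/\Delta(\X)$.

List the flats in nondecreasing order of $\rho_t$. Let $T_0$ be the first one, and let $T_{l+1}$ be the first one with $L(T_{l+1})>L(T_l)$. This sequence ends with $\cX$. Write $L_l=L(T_l)$, $L_{-1}=0$ and $\rho_l=\rho_t(T_l)$, so that $\rho_l$ is nondecreasing in $l$.

For $\xi\in(L_{l-1}^2,L_l^2]$, the first flat in the list with $L(S)^2\ge\xi$ is $T_l$. With $\nu_l=(L_l^2-L_{l-1}^2)/L_l$ we therefore have
\[
\Phi_t=\sum_l\nu_lN_{T_l}(t),\qquad \Phi_{t+1}\le\sum_l\nu_lN_{T_l}(t+1).
\]
By \eqref{eq:step},
\begin{equation}\label{eq:drop}
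\Phi_t-\Phi_{t+1}\ge\sum_i\ell_i\Gamma_i,\qquad
\Gamma_i=\epsilon\sum_{l:\,a_i\in T_l}\frac{\nu_l}{L_l}\frac{g_i}{\rho_l}-C_0\sum_{l:\,a_i\notin T_l}\nu_l .
\end{equation}
Among the indices with $\ell_i>0$, let $I_0$ consist of those for which $a_i$ lies in every $T_l$, and let $I_1$ consist of the others.

Let $i\in I_0$. We have $\nu_0=L_0$ and $0<\rho_0\le\rho_t(\{0\})=\hat M_t^{1/2}$. Hence $\Gamma_i\ge\epsilon g_i/\hat M_t^{1/2}$.

Let $i\in I_1$. Let $j$ be the largest index with $a_i\notin T_j$, and put $S'=T_j+\mathbb Ra_i$. The first flat in the list with weight $L$ at least $L(S')$ is some $T_k$. It satisfies $k>j$, $L_k\ge KL_j$ and $\rho_k\le\rho_t(S')$. By \eqref{eq:enlarge}, \eqref{eq:weight} and $K\ge6B\sqrt\kappa$,
\[
\rho_k\le\frac{\rho_j}{2}+\frac{\sqrt\kappa\,g_i}{KL_j}.
\]
Since $\rho_j\le\rho_k$, this gives $\rho_k\le2\sqrt\kappa\,g_i/(KL_j)$. For $j<l\le k$ we have $a_i\in T_l$ and $\rho_l\le\rho_k$. Moreover,
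\[
\sum_{j<l\le k}\frac{\nu_l}{L_l}\ge\frac{L_k^2-L_j^2}{L_k^2}\ge\frac34,\qquad
\sum_{l\le j}\nu_l\le\sum_{l\le j}2(L_l-L_{l-1})=2L_j .
\]
Because $K=8C_0\sqrt\kappa/\epsilon$, we conclude that
\[
\Gamma_i\ge\frac{3\epsilon KL_j}{8\sqrt\kappa}-2C_0L_j=C_0L_j\ge1 .
\]

\medskip\noindent\emph{Step 4: summation.}
Put $\Psi_t=\Phi_t-\Phi_{t+1}$ and $G_t=\sum_{i\in I_0}\ell_ig_i$. Every term in \eqref{eq:drop} is nonnegative, and Step 3 shows that
\[
\sum_{i\in I_1}\ell_i\le\Psi_t,\qquad \epsilon G_t\le\Psi_t\hat M_t^{1/2}.
\]
By \eqref{eq:basic}, both $\|u_t\|$ and $\|\ell(t)\|$ are at most $Y_t:=\sum_{i\in I_1}\ell_i+\sqrt{2G_t}$. The inequality of arithmetic and geometric means gives
\[
Y_t\le\Big(1+\frac{\hat\sigma}{\epsilon}\Big)\Psi_t+\frac{\hat M_t^{1/2}}{2\hat\sigma}.
\]
Summing over $t\le T$, and using (H3) and $\Phi_{T+1}\ge0$, we get
\[
\sum_{t=0}^TY_t\le\frac{2\hat\sigma}{\epsilon}\Phi_0+\frac12\|u_{-1}\|+\frac12\sum_{t=0}^TY_t .
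\]
Rearrange, insert the bound on $\Phi_0$, and let $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

We apply Lemma~\ref{lem:length} with $\hat M_t=M_t$, $B=b$ and $\hat\sigma=\sigma$. Condition (H1) follows from \eqref{eq:lag}. For (H2), insert $u_t=u_t^J+u_t^{J^c}$ into \eqref{eq:energy} and use $b\|u_t^J\|^2\le2(1-\epsilon)\ip{q_t}{u_t^J}$, which comes from \eqref{eq:basic}. Condition (H3) follows from $M_t^{1/2}\le\sum_j\sqrt{c_j}\,\|u_{t-j}\|$. Since $\En_0\le b\|u_{-1}\|^2$ and $K\ge5\sqrt b/\epsilon$,
\[
\sum_t\|\ell(t)\|\le\Big(1+\frac{4\sigma\sqrt b\,K^R}{\epsilon\Delta(\X)}\Big)\|u_{-1}\|\le\frac{\sigma K^{R+1}}{\Delta(\X)}\|u_{-1}\| .
\]
This is the stated bound.

The last assertion uses only finite length. We have $z_t\to z_\infty$ for some $z_\infty$, and so $q_t\to\nabla\phi(z_\infty)$ by dominated convergence. Also $\sum_td_i(t)|\ip{a_i}{q_t}|<\infty$ for every $i$. Hence $\ip{a_i}{\nabla\phi(z_\infty)}=0$ whenever $\sum_tD_{ii}(t)=\infty$. If these columns span $\cX$, then $z_\infty=z^\circ$. \qed

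\subsection{Proof of Theorem~\ref{thm:main}}

Clearly (iii) implies (ii). The first two examples in Section~\ref{sec:above} show that (ii) implies (i). For $s<2/b$, statement (iii) follows from Theorem~\ref{thm:explicit}. The assertion about $e_{(1)}(t)$ follows from finite length as in Section~\ref{app:explicit}.

It remains to prove (iii) for $\tau>0$ and $s=2/b$. In this case a nonzero step may dissipate no energy. The next lemma lets us recover dissipation from two consecutive steps. Let $\mathcal K$ be the set of matrices $\sum_id_ia_ia_i^T$ with $d_i\ge0$ and norm at most $2/b$. For $A\in\mathcal K$, put $\pi(A,q)=2\ip{q}{Aq}-b\|Aq\|^2\ge0$.

\begin{lemma}\label{lem:two}
There is $C=C(\X,b)$ such that, for all $A,A'\in\mathcal K$ and $q,q'\in\cX$,
\[
\|Aq\|^2\le C\Big(\pi(A,q)+\pi(A',q')+\|q'-q+Aq\|^2+\|A'q'-Aq\|^2\Big).
\]
\end{lemma}

\begin{proof}
Suppose not. By homogeneity, there is a sequence of tuples $(A,A',q,q')$ along which $u=Aq$ has norm one and the bracket tends to zero. Write $u'=A'q'$, and fix coefficients $d_i,d_i'$ for $A,A'$. Pass to a subsequence along which $u\to\bar u$ and each $\ip{a_i}{q}$ converges in $[-\infty,\infty]$. Then
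\[
u'\to\bar u,\qquad q-q'\to\bar u,\qquad \ip{q}{u}\to b/2,\qquad \ip{q'}{u'}\to b/2 .
\]
Let $J$ be the set of $i$ for which $\ip{a_i}{q}$ has a finite limit. Since $q-q'$ converges, $q'$ defines the same set. With $S=\operatorname{span}\{a_i:i\in J\}$, the projections $P_Sq$ converge to some $\bar q$.

For $i\notin J$, the quantity $d_i\ip{a_i}{q}^2\le\ip{q}{u}$ stays bounded, so $d_i\ip{a_i}{q}\to0$. Hence $u^J:=\sum_{i\in J}d_i\ip{a_i}{q}a_i$ tends to $\bar u$, and $\bar u\in S$. As in \eqref{eq:basic},
\[
\frac b2\|u^J\|^2\le\ip{P_Sq}{u^J}\le\ip{q}{u}.
\]
In the limit, $\ip{\bar q}{\bar u}=b/2$. The same argument applies to $A'$ and $q'$, with $P_Sq'\to\bar q-\bar u$. It gives $\ip{\bar q-\bar u}{\bar u}=b/2$. Subtracting the two identities yields $\bar u=0$, which contradicts $\|\bar u\|=1$.
\end{proof}

Return to the trajectory, and put
\[
\pi_t^J=\pi(A_t^J,q_t),\qquad \omega_t=\gamma_t+\min_J\big(\pi_t^J+\|u_t^{J^c}\|^2\big)\qquad(t\ge0).
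\]
For the squared loss, $q_{t+1}-q_t=-\sum_kh_ku_{t-k}$. Jensen's inequality and $h_k\le H_k$ give
\[
\|q_{t+1}-q_t+u_t\|^2\le\gamma_t .
\]
Since $\tau>0$, we have $H_1>0$, and so
\[
\|u_{t+1}-u_t\|^2\le\gamma_{t+1}/H_1 .
\]
Apply Lemma~\ref{lem:two} to $A_t^J$, $A_{t+1}^{J'}$, $q_t$ and $q_{t+1}$, where $J$ and $J'$ attain the minima in $\omega_t$ and $\omega_{t+1}$. We have $\|u_t-u_t^J\|^2\le\omega_t$ and $\|u_{t+1}-u_{t+1}^{J'}\|^2\le\omega_{t+1}$. By the triangle inequality there is $c=c(\X,h)\in(0,\tau/2]$ such that
\begin{equation}\label{eq:two}
4c\|u_t\|^2\le\omega_t+\omega_{t+1}\qquad(t\ge0).
\end{equation}
Set $\omega_{-1}=4c\|u_{-1}\|^2$, so that \eqref{eq:two} also holds for $t=-1$. Define
\[
\hat M_t=M_t+\tfrac14\omega_{t-1}-c\|u_{t-1}\|^2 .
\]
We check the hypotheses of Lemma~\ref{lem:length} with $B=b+1$ and $\epsilon=c/b$.

\emph{Condition (H1).} Since $c\|u_{t-1}\|^2\le M_t/2$, we have $\hat M_t\ge M_t/2$. Now use \eqref{eq:lag} and $\sqrt{2\tau}\le B$.

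\emph{Condition (H2).} The identity in Proposition~\ref{prop:energy} and \eqref{eq:two} at time $t-1$ give
\[
\hat\En_t-\hat\En_{t+1}\ge2\ip{q_t}{u_t}-(b-c)\|u_t\|^2+\gamma_t-\tfrac12\omega_t .
\]
Fix any $J$ and put $o=u_t^{J^c}$. Using $\omega_t\le\gamma_t+\pi_t^J+\|o\|^2$, we see that the right side is at least
\[
\tfrac12\pi_t^J+c\|u_t^J\|^2+2\ip{q_t}{o}-(b+1)\|o\|\big(2\|u_t^J\|+\|o\|\big).
\]
Since $c/b\le1/2$, the first two terms sum to at least $\frac cb(\pi_t^J+b\|u_t^J\|^2)=2\epsilon\ip{q_t}{u_t^J}$.

\emph{Condition (H3).} Taking $J=\emptyset$ gives $\omega_t\le\gamma_t+\|u_t\|^2\le b\|u_t\|^2+2M_t$ for $t\ge0$. The bound $\omega_t\le b\|u_t\|^2+2M_t$ also holds for $t=-1$, where $M_{-1}=0$. Hence
\[
\hat M_t^{1/2}\le M_t^{1/2}+M_{t-1}^{1/2}+\sqrt b\,\|u_{t-1}\|,
\]
and (H3) holds with $\hat\sigma=2\sigma+\sqrt b$.

Finally, $\hat\En_0=\En_0\le b\|u_{-1}\|^2$ and $\|u_{-1}\|\le\|\X\|e_{(1)}(0)$. Lemma~\ref{lem:length} now gives (iii). \qed

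\subsection{Proof of Theorem~\ref{thm:edge}}

For $\tau>0$ the claim follows from Theorem~\ref{thm:main}. So let $h_0=1$. After rescaling, we may assume that $\|\X\|=\eta=1$ and $0\preceq\D(t)\preceq2\bs I$.

The matrix $\hat\X=[\X,\ (\bs I-\X\X^T)^{1/2}]$ has orthonormal rows, so $\Pi=\hat\X^T\hat\X$ is an orthogonal projection. Let $\hat\D(t)$ be $\D(t)$ padded with zeros, and put
\[
\Sigma_t=\bs I-\hat\D(t),\qquad p_t=\hat\X^T(z_t-z^\circ),\qquad \xi_t=(\bs I-\Pi)\Sigma_tp_t .
\]
Then $\Pi p_t=p_t$ and $p_{t+1}=\Pi\Sigma_tp_t$. Moreover $\hat\D(t)p_t=(\w(t)-\w(t+1),0)$, so $\xi_t$ is the projection of $(\w(t+1)-\w(t),0)$ onto $\ker\hat\X$. This kernel contains $\ker\X\times\{0\}$. Therefore
\[
\|\tilde\w_{(2)}(t+1)-\tilde\w_{(2)}(t)\|\le\|\xi_t\|.
\]
Since $\|p_0\|\le e_{(1)}(0)$, it suffices to prove $\sum_{t\le T}\|\xi_t\|\le C(\X)\|p_0\|$ for the recursion $p_{t+1}=\Pi\Sigma_tp_t$, for all $T$ and all diagonal $\Sigma_t$ with entries in $[-1,1]$.

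For fixed $p_0$, this sum is convex in each $\Sigma_t$ separately. We may therefore assume that all diagonal entries are $\pm1$. Put $Q_0=\bs I$, $Q_{t+1}=\Sigma_tQ_t$ and $v_t=Q_tp_t$. Diagonal sign matrices commute and square to $\bs I$, so
\[
v_{t+1}=v_t-Q_{t+1}(\bs I-\Pi)Q_{t+1}v_t,\qquad \|v_{t+1}-v_t\|=\|\xi_t\|.
\]
Each step thus subtracts the orthogonal projection of $v_t$ onto one of the finitely many subspaces $Q\ker\hat\X$, where $Q$ is a diagonal sign matrix.

Such a sequence has length at most $C(\X)\|v_0\|$. This is the setting of \citet{gt}, and the bound also follows from Theorem~\ref{thm:explicit}, as we now show. Let the columns of $\X'$ consist of an orthonormal basis of each of these subspaces. Run \eqref{eq:update} on $\frac12\|\X'\w'+v_0\|^2$ from $\w'(0)=0$, with $h_0=\eta=1$. At each step, let the pre-conditioner be the diagonal $0$--$1$ matrix that selects the relevant basis. The residual is then $v_t$, and $\|\w'(t+1)-\w'(t)\|=\|v_{t+1}-v_t\|$. Theorem~\ref{thm:explicit} applies with $\epsilon=1/2$ and gives the bound. \qed

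\subsection{Proof of Theorem~\ref{thm:region}}

Part (ii) was proved in Section~\ref{sec:general}. For part (i), let $\delta_t=\eta\D(t)\bs m(t)$, and let $\delta_{t,(1)}$ and $\delta_{t,(2)}$ be its in-span and out-of-span components. The step-size condition gives
\[
\ip{q_t}{u_t}=\ip{\bs m(t)}{\delta_t}\ge\frac b2\|\X\|^2\|\delta_t\|^2 .
\]
Also $\|u_t\|\le\|\X\|\|\delta_{t,(1)}\|$. So \eqref{eq:energy} yields $\En_t-\En_{t+1}\ge b\|\X\|^2\|\delta_{t,(2)}\|^2$. By the Cauchy--Schwarz inequality, for every $T\ge1$,
\begin{equation}\label{eq:dyadic}
\sum_{t=T-1}^{2T-2}\|\delta_{t,(2)}\|\le\frac{\sqrt{T\,\En_{T-1}}}{\sqrt b\,\|\X\|}.
\end{equation}
If $h_0=1$, then $b=1$ and $\En_t\le\|\X\|^2e_{(1)}(t)^2$. Summing \eqref{eq:dyadic} over $T=1,2,4,\dots$ gives the explicit bound.

Now take any momentum rule. Since $c_j$ is nonincreasing, $H_j\le c_j\le\sigma^2/j^2$.

Suppose first that $\beta>1/2$. Decreasing $\beta$ if necessary, we may assume $\beta\le1$. Then $\|u_t\|=O(t^{-\beta})$ and $\sum_t\|u_t\|^2<\infty$. Splitting the sum that defines $M_t$ at $j=t/2$ gives $M_t=O(t^{-2\beta})+O(t^{-2})$. Thus $\En_t=O(t^{-2\beta})$, and the right side of \eqref{eq:dyadic} is $O(T^{1/2-\beta})$. This is summable over $T=1,2,4,\dots$.

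In the remaining case, $\beta\le1/2$ and $\alpha+\beta>1$, and we use the estimate of \citet{shah}. Splitting the sum that defines $\bs m(t)$ at $k=t/2$ gives $\|\bs m(t)\|=O(t^{-\beta})+O(t^{-2})$. Since $\bs m(t)$ lies in the span of the data,
\[
\|\delta_{t,(2)}\|\le\eta\|\tilde\D_{(2)}(t)\|\,\|\bs m(t)\|=O(t^{-\alpha-\beta}),
\]
which is summable. \qed

\end{document}
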